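# The Worst Case of the Geometric Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

In 1958 Thurber [13] proposed maximizing a linear form over a polyhedron by repeatedly choosing a face through the current point and moving as far as possible in the gradient direction of that face. Any face which permits motion may be chosen. His main theorem (Theorem 6 of [13] and its corollary) says that the process stops, whatever the choices, in fewer than $2^h$ steps, where $h$ is the number of faces. With $m$ constraints this is the doubly exponential bound $2^{2^m}$. The difficulty is that a face can be crossed many times.

The same directions occur, with particular rules of choice, in Rosen's gradient projection method [12], the gravitational method of Chang and Murty [5], and Pan's face method [11]. For the steepest direction, Thurber showed that no face is crossed twice. Exponentially long paths for motions of this type were given by Morin, Prabhu and Zhang [9], and recently by Hajiaghayi and Shin [6, §8]. Increasing edge paths are also runs of the algorithm. The examples of Klee and Minty [7] therefore give $2^{\Omega(m)}$ steps, and those of Amenta and Ziegler [1] give $\Omega(m^{\lfloor n/2\rfloor})$ steps for a fixed number $n$ of variables. None of these lower bounds exceeds the number of faces, and we know of no improvement of Thurber's upper bound for arbitrary choices.

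In this paper we show that the truth lies far from both. For $m\ge n\ge2$, every run has at most $(Cm/n)^{\lfloor n^2/4\rfloor}$ steps, where $C$ is an absolute constant. We also construct runs which show that the coefficient $1/4$ cannot be lowered. In terms of $m$ alone, the worst case over all problems and all choices of faces is $2^{\Theta(m^2)}$.

## §2. The problem and the algorithm.

The problem is to maximize $L(x)=p\cdot x$ over
$$D=\{x\in E_n \mid R_i\cdot x\ge b_i,\ i=1,\dots,m\},$$
where $E_n$ is euclidean $n$-space. We assume neither boundedness nor non-degeneracy. For $x\in D$ and $J\subset\{1,\dots,m\}$, let:

$J(x)$ be the set of $i$ with $R_i\cdot x=b_i$;

$V_J$ be the space of vectors orthogonal to all $R_i$ with $i\in J$;

$p_J$ be the orthogonal projection of $p$ on $V_J$.

**Definition.** A *step* leads from $w\in D$ to $w+\lambda p_J$, where $J\subset J(w)$, $p_J\neq0$, and $\lambda$ is positive and is the largest number with $w+\lambda p_J\in D$. A *run* is a sequence $w^0,w^1,\dots,w^N$ in which a step leads from each point to the next.

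Thurber's algorithm takes such steps until it reaches a solution or finds a ray on which $L$ is unbounded. We denote by $N(m,n)$ the greatest number of steps in a run, over all problems with $m$ constraints and $n$ variables. It is non-decreasing in both arguments, since we may repeat a constraint or introduce an unused variable.

## §3. The assertions and their geometrical meaning.

We shall prove the following.

**3.1)** There is an absolute constant $C$ such that $N(m,n)\le (Cm/n)^{\lfloor n^2/4\rfloor}$ for $m\ge n\ge 2$. For all $m$ and $n$, we have $N(m,n)\le (m+2)2^{m(m+1)}$.

**3.2)** If $s$ is an integer with $1\le s\le n-4$, and $m\ge 40n^2/s$, then
$$N(m,n)\ \ge\ \Big\lfloor \frac{sm}{20n^2}\Big\rfloor^{\lfloor (n-s-3)^2/4\rfloor}.$$

**3.3)** $N(m,3)$ has the exact order $m^2$.

The reason for 3.1) is that each face lies in a hyperplane which steeper steps can cross in one direction only. If a face is used both before and after the least steep step of a run, then it meets the hyperplane belonging to that step. Repeating this observation, we count the steps by sequences of faces which meet sections of $D$ of dimensions $n,n-1,n-2,\dots$. A section of dimension $d$ has $O(m^{\lfloor d/2\rfloor})$ faces, and
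$$\sum_{d=1}^n\lfloor d/2\rfloor=\lfloor n^2/4\rfloor. \tag{1}$$

For 3.2), note that a coordinate which occurs in $L$ but in none of the chosen constraints advances at a constant rate. It can thus serve as a clock. We arrange that whenever the clock $x_k$ reaches one of many prescribed values, the point can enter a face on which $x_1,\dots,x_{k-1}$ are set back. A gain in $x_k$ pays for the loss in $L$. The whole earlier motion of $x_1,\dots,x_{k-1}$ can then be repeated.

Assertion 3.1) is proved in Sections 4 and 5, assertion 3.2) in Sections 6 and 7, and assertion 3.3) in Section 8. Section 9 compares the bounds.

## §4. The separating hyperplane of a face.

Divide $D$ into classes on which $J(x)$ is constant. These classes are convex, being the relative interiors of the non-empty faces. We call them *open faces*. For an open face $F$, choose $x_F\in F$ and let:

$p_F=p_{J(x_F)}$;

$g_F(x)=(p-p_F)\cdot(x-x_F)$.

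The function $g_F$ vanishes on the closure of $F$, because $p-p_F$ is orthogonal to $V_{J(x_F)}$.

Fix a run $w^0,\dots,w^N$, and let $\sigma_t$ be the open segment from $w^{t-1}$ to $w^t$.

**Lemma 1.** The segment $\sigma_t$ lies in a single open face $F_t$, and the direction used in step $t$ is $p_{F_t}$. Consecutive steps have different directions.

*Proof.* A non-negative affine function on an open segment is either identically zero or everywhere positive. Hence $J(x)$ has a constant value $J'$ on $\sigma_t$. If the step uses $p_J$, then $J\subset J'$ and $p_J\in V_{J'}\subset V_J$. The point $p_J$ is nearest to $p$ in $V_J$, hence also in $V_{J'}$. Thus $p_J=p_{J'}$. The last statement holds because each step is as long as possible. ∎

Order the open faces used in the run by increasing $|p_F|$, breaking ties in a fixed way, and write $\prec$ for this order. The number $|p_F|$ is the rate of increase of $L$ per unit distance in the direction $p_F$. By a *stretch* we mean a set of consecutive indices in $\{1,\dots,N\}$.

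**Lemma 2.** Let $I$ be a non-empty stretch. Choose $c\in I$ so that $F=F_c$ is first in the order $\prec$ among the faces used in $I$. Then, for $t\in I$,
$$g_F<0 \text{ on }\sigma_t \text{ if } t<c,\qquad g_F>0 \text{ on }\sigma_t\text{ if } t>c .$$
In particular, $F$ is used only once in $I$.

*Proof.* Let $G$ be used in $I$. Since $p\cdot p_G=|p_G|^2$, we have
$$(p-p_F)\cdot p_G=\tfrac12\big(|p_G|^2-|p_F|^2+|p_G-p_F|^2\big).$$
This is non-negative, and it is positive unless $p_G=p_F$. So $g_F$ is non-decreasing along the steps of $I$. It vanishes throughout step $c$. By Lemma 1 it increases strictly during steps $c-1$ and $c+1$, when these belong to $I$. The inequalities follow. ∎

## §5. The counting of the steps.

For a stretch $I$ and an open face $G$, let $\operatorname{conv}_I(G)$ be the convex hull of the segments $\sigma_t$ with $t\in I$ and $F_t=G$. It is a subset of $G$, and it is empty if $G$ is not used in $I$.

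**Definition.** A *chain* of $I$ is a sequence $G_1\prec\dots\prec G_k$, with $k\ge1$, such that for each $j=1,\dots,k$ the set
$$X_j=\{x\in E_n\mid g_{G_1}(x)=\dots=g_{G_{j-1}}(x)=0\}$$
is an affine space of dimension $n-j+1$ which meets $\operatorname{conv}_I(G_j)$. Here $X_1=E_n$.

A chain has at most $n+1$ members. A chain of $I$ is also a chain of every larger stretch.

The union and intersection count in the next proof is borrowed from Pajor's proof of the Sauer–Shelah lemma [10]. Chains are a geometric analogue of the order-shattered sets of Anstee, Rónyai and Sali [2].

**Theorem 1.** The number of times an open face $G$ is used in a stretch $I$ is at most the number of chains of $I$ which end with $G$.

*Proof.* We use induction on the size of $I$, the empty stretch being trivial. Take $c$ and $F$ as in Lemma 2. If $G=F$, then $G$ is used once, and $G$ alone is a chain.

Suppose $G\ne F$. Let $I^-$ and $I^+$ be the parts of $I$ before and after $c$, and let $\Gamma^-$ and $\Gamma^+$ be their sets of chains ending with $G$. By induction, $G$ is used at most $|\Gamma^-|+|\Gamma^+|$ times. Every member of $\Gamma^-\cup\Gamma^+$ is a chain of $I$. None contains $F$, since $F$ is used in neither part.

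Now let $(G_1,\dots,G_k)\in\Gamma^-\cap\Gamma^+$. We claim that $(F,G_1,\dots,G_k)$ is a chain of $I$. Certainly $F\prec G_1$, and $\operatorname{conv}_I(F)$ is non-empty. For each $j$, let $X_j$ be the space belonging to the original chain, and choose
$$x^-\in X_j\cap \operatorname{conv}_{I^-}(G_j),\qquad x^+\in X_j\cap\operatorname{conv}_{I^+}(G_j).$$
Lemma 2 gives $g_F(x^-)<0<g_F(x^+)$. Hence $X_j\cap\{g_F=0\}$ is an affine space of dimension $n-j$. It contains a point of the segment from $x^-$ to $x^+$, and this segment lies in $\operatorname{conv}_I(G_j)$. This proves the claim.

The number of chains of $I$ ending with $G$ is therefore at least
$$|\Gamma^-\cup\Gamma^+|+|\Gamma^-\cap\Gamma^+|=|\Gamma^-|+|\Gamma^+|. \qquad ∎$$

**Corollary 1.** The $i$-th face in the order $\prec$ is used at most $\sum_{j=0}^{n}\binom{i-1}{j}$ times.

*Proof.* A chain ending with this face is determined by a set of at most $n$ earlier faces. ∎

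This replaces the bound $2^{i-1}$ in Thurber's Theorem 6. To go further we use the fact that $G_j$ must meet $X_j$. Let $f(d,m)$ be the greatest number of open faces of a polyhedron defined by $m$ inequalities in $E_d$. Clearly $f(0,m)=1$, $f(1,m)\le3$ and $f(d,m)\le2^m$.

We need McMullen's upper bound theorem [8] in its dual form. For $d\ge2$, a $d$-dimensional polytope with $m'$ facets has no more faces of any dimension than the polar of the cyclic $d$-polytope with $m'$ vertices. That polar is simple, and its number of vertices is
$$\binom{m'-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m'-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.$$

**Lemma 3.** If $m\ge n\ge2$ and $1\le d\le n$, then $f(d,m)\le e^n(48em/n)^{\lfloor d/2\rfloor}$.

*Proof.* The case $d=1$ is clear. Let $d\ge2$ and $a=\lfloor d/2\rfloor$. Intersect the polyhedron with a simplex whose interior meets every open face. We obtain a polytope with at least as many open faces, with dimension at most $d$, and with at most $m+d+1\le3m$ facets. If its dimension is at most one, there is nothing to prove.

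Otherwise we apply the upper bound theorem. A vertex of a simple polytope of dimension at most $d$ lies in at most $2^d$ faces. Also $\binom{3m}{i}\le(3em/a)^a$ for $i\le a$. Since $d+1\le4a$, the number of open faces is at most
$$2^{d+1}(3em/a)^a\le(48em/a)^a .$$
Finally, $(n/a)^a\le n^a/a!\le e^n$. ∎

**Theorem 2.** For all $m$ and $n$,
$$N(m,n)\le(n+1)\prod_{d=1}^n f(d,m). \tag{2}$$
Consequently, assertion 3.1) holds.

*Proof.* By Theorem 1 it suffices to count the chains of the whole run. Once $G_1,\dots,G_{j-1}$ are given, $X_j$ is determined, and $G_j$ must be an open face which meets it. Such faces correspond one to one with the open faces of $D\cap X_j$. There are thus at most $f(n-j+1,m)$ choices for $G_j$. Summing over the lengths $1,\dots,n+1$ gives (2).

For $m\ge n\ge2$, formulas (1) and (2) together with Lemma 3 give
$$N(m,n)\le (n+1)e^{n^2}(48em/n)^{\lfloor n^2/4\rfloor}.$$
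Since $n+1\le e^{n^2}$ and $\lfloor n^2/4\rfloor\ge n^2/5$, we may take $C=48e^{11}$.

For the other bound, let $U$ be the span of $p,R_1,\dots,R_m$. Each $p_J$ lies in $U$, so it is also the projection of $p$ on $U\cap V_J$. A run from $w^0$ is therefore a run of the problem restricted to $w^0+U$. This space has dimension at most $m+1$. Applying (2) there, with $f(d,m)\le2^m$, gives $N(m,n)\le(m+2)2^{m(m+1)}$. ∎

## §6. Obtaining a polyhedron from a prescribed path.

For the lower bound we write down a path first and fit the constraints to it afterwards. The variables are now $x\in E_r$ and $y\in E_c$, and
$$L(x,y)=x_1+\dots+x_r .$$
Let:

$\Lambda$ be a $c$-dimensional polytope in $E_c$;

$\mathcal S$ be a family of faces of $\Lambda$, each a simplex, which together contain all vertices of $\Lambda$;

$\Phi$ be a finite set of linear forms in $x$ which includes $x_1,\dots,x_r$.

We consider finite paths of points $(x,y)$ in which every $y$ is a vertex of $\Lambda$. Two kinds of transition from $(x,y)$ to $(x',y')$ are allowed.

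In a *move of order* $j$, where $1\le j\le r$, the points $y$ and $y'$ are distinct vertices of one member of $\mathcal S$, and
$$\delta=\sum_{i\le j}(x_i'-x_i)>0 .$$
The remaining coordinates are given by
$$x_i'=x_i+\tau\quad(i>j),\qquad\text{where}\quad \tau=\frac{|y'-y|^2+\sum_{i\le j}(x_i'-x_i)^2}{\delta}. \tag{3}$$
Thus a move is specified by giving $y'$ and $x'_1,\dots,x'_j$.

In a *wait of order* $j$, where $1\le j<r$, we have $y'=y$ and $x_i'=x_i$ for $i\le j$, while $x_i'=x_i+\tau$ for $i>j$, with some $\tau>0$.

In both cases we call $\tau$ the *duration*.

**Definition.** A form $\varphi\in\Phi$ is *extreme* at a point $(x,y)$ of the path if $\varphi(x)\ge\varphi(\bar x)$ for all points $(\bar x,y)$ of the path with the same $y$. A transition of order $j$ is *guided* if $\Phi$ contains $j$ independent forms in $x_1,\dots,x_j$ which are extreme at both its ends. For a wait we require in addition a form in $\Phi$ which increases strictly during the wait and is extreme at its final point.

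**Lemma 4.** A path all of whose transitions are guided is a run on a bounded polyhedron. If $\Lambda$ has $m_0$ facets, then $|\mathcal S||\Phi|+m_0+1$ constraints suffice.

*Proof.* For a vertex $y$ of $\Lambda$, let $\mu(y,\varphi)$ be the maximum of $\varphi(x)$ over the points $(x,y)$ of the path. Put $\mu(y,\varphi)=0$ if $y$ is not visited.

For $S\in\mathcal S$ and $\varphi\in\Phi$, there is an affine function $\omega_{S,\varphi}$ on $E_c$ which equals $\mu(y,\varphi)$ at the vertices of $S$ and is at least $\mu(y,\varphi)$ at all other vertices of $\Lambda$. To obtain it, first interpolate on the simplex $S$. Then add a large multiple of an affine function which is zero on $S$ and positive at the other vertices. (This is the familiar "big M" device for writing disjunctions; compare [3].)

Define $D$ by
$$y\in\Lambda,\qquad \varphi(x)\le\omega_{S,\varphi}(y)\quad(S\in\mathcal S,\ \varphi\in\Phi),\qquad L(x,y)\ge L_0,$$
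where $L_0$ is below all values of $L$ on the path. Every point of the path lies in $D$. The polyhedron is bounded, because $y$ is bounded, each $x_i$ is bounded above, and the sum of the $x_i$ is bounded below. If $y\in S$ and $\varphi$ is extreme at $(x,y)$, then the constraint $(S,\varphi)$ is tight there.

Consider a move of order $j$, with $y,y'\in S$. The segment $yy'$ is an edge of $\Lambda$. Let $J$ consist of the facet constraints of $\Lambda$ which are tight on this edge, together with the constraints $(S,\varphi)$ for the $j$ guiding forms. All of these are tight at both ends of the move.

For a vector in $V_J$, the $y$-component is a multiple of $y'-y$. This component determines the first $j$ of the $x$-components, and the others are free. Hence $V_J$ has an orthogonal basis consisting of the coordinate vectors $e_{j+1},\dots,e_r$ and
$$d=(x_1'-x_1,\dots,x_j'-x_j,0,\dots,0;\ y'-y).$$
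We have $p\cdot d=\delta$ and $|d|^2=\delta\tau$. Therefore
$$p_J=d/\tau+e_{j+1}+\dots+e_r ,$$
and by (3) the move adds exactly $\tau p_J$ to the point. It cannot be prolonged in $D$, since $y'$ is a vertex of $\Lambda$. So it is a step.

For a wait, choose $S$ containing $y$. Let $J$ consist of the facet constraints tight at $y$ and the constraints $(S,\varphi)$ for the $j$ guiding forms. Then $V_J$ is spanned by $e_{j+1},\dots,e_r$, and $p_J$ is their sum. If $\psi$ is the additional form, the constraint $(S,\psi)$ is tight at the end of the wait and would be violated beyond it. So a wait is also a step. ∎

We next choose $\Lambda$. The parameter $s$ lets us trade dimension against the size of $\mathcal S$.

**Lemma 5.** Let $s\ge1$ and $T\ge3$. There is a polytope $\Lambda$ of dimension $s+2$ with at most $s+T+1$ facets, and a family $\mathcal S$ of fewer than $2T$ simplex faces, with the following property. The vertices consist of a point $O$ and a list of $sT$ others. Any two consecutive vertices of the list lie in a common member of $\mathcal S$, and so do $O$ and any vertex of the list.

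*Proof.* Let $\Delta$ be a simplex with $s$ vertices, and let $\Pi$ be a convex polygon with successive vertices $\pi_1,\dots,\pi_T$. Take for $\Lambda$ a pyramid with apex $O$ over $\Delta\times\Pi$.

List the vertices of $\Delta\times\{\pi_1\}$, then those of $\Delta\times\{\pi_2\}$ in the reverse order, and continue alternately. Two consecutive vertices either lie in one of these $T$ simplices or form one of $T-1$ connecting edges of $\Delta\times\Pi$. Let $\mathcal S$ consist of the pyramids with apex $O$ over these simplices and edges. ∎

## §7. The construction of a long run.

Fix integers $r\ge2$ and $M\ge2$. Take $\Lambda$ from Lemma 5, with $sT\ge4(r-1)$. Assign disjoint blocks of four consecutive vertices of the list to $k=2,\dots,r$, and call them $Y_k^1,Y_k^2,Y_k^3,Y_k^4$.

Write $x_{<k}=(x_1,\dots,x_{k-1})$, and write $\mathbf 1$ for a vector of ones. For $2\le k\le r$, put $g=\lfloor(k-1)/2\rfloor$ and $K_k=M^g$. An integer $i$ with $0\le i<K_k$ has a unique expansion $i=\sum_{a=1}^g u_aM^{a-1}$ with digits $0\le u_a<M$. Let:

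$v_k^i\in E_{k-1}$ be the vector $(u_1,u_1^2,\dots,u_g,u_g^2)$, followed by a zero if $k$ is even;

$\ell_k(x)=\sum_{a=1}^gM^{a-1}x_{2a-1}$, so that $\ell_k(v_k^i)=i$.

We define paths $P_1,\dots,P_r$ inductively, with the following properties.

I) $P_k$ starts with $y=O$ and $x_1=\dots=x_k=0$, and it ends with $y=O$. At each of its points with $y=O$ we have $x_1=0$.

II) All its transitions have order at most $k$. Their durations, and the successive values of $x_1,\dots,x_k$ and $y$, do not depend on the initial values of $x_{k+1},\dots,x_r$, which are arbitrary.

The path $P_1$ is a single point. For $k\ge2$, the path $P_k$ consists of rounds $i=0,\dots,K_k-1$. It involves positive constants $\alpha_k$ and $\beta_k$, chosen below, and the number $\theta_k=1+|Y_k^4-O|^2$. Round $i$ starts with $y=O$ and $x_{<k}=0$, and has the following parts.

0) Follow $P_{k-1}$.

1) Make a move of order $1$ to $y=Y_k^1$, $x_1=1$.

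2) Make a move of order $k-1$ to $y=Y_k^2$, $x_{<k}=v_k^i+\beta_k\mathbf 1$.

3) Make a wait of order $k-1$ until $x_k=(i+1)\alpha_k$.

4) Make a move of order $k$ to $y=Y_k^3$, $x_{<k}=v_k^i-\beta_k\mathbf 1$, $x_k=(i+1)\alpha_k+2k\beta_k$.

5) Make a move of order $k-1$ to $y=Y_k^4$, $x_{<k}=(-1,-\theta_k,\dots,-\theta_k)$.

6) Make a move of order $1$ to $y=O$, $x_1=0$.

**Lemma 6.** The constants can be chosen so that these instructions define a path with properties I) and II).

*Proof.* In 1) and 6) we have $\delta=1$. By (3), the duration of 6) is $\theta_k$. The round therefore ends with $x_{<k}=0$, as the next round requires.

By II) for $P_{k-1}$, the value of $x_{<k}$ after 1) is the same in every round, and it does not depend on $\alpha_k$ or $\beta_k$. We can thus choose $\beta_k$ so large that $\delta>0$ in 2) and 5) for all $i$. In 4) we have
$$\delta=-2(k-1)\beta_k+2k\beta_k>0 .$$

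It remains to make the duration of 3) positive. During each of the parts 0), 1), 2), 5), 6), the coordinate $x_k$ increases by the total duration of that part. These durations depend neither on $x_k$ nor on $\alpha_k$. Let $\tau^*$ bound them for all $i$, and choose $\alpha_k>2k\beta_k+5\tau^*$. At the start of the wait in round $i$ we then have
$$x_k\le i\alpha_k+2k\beta_k+5\tau^*<(i+1)\alpha_k .$$
For $i=0$ this follows from the initial value $x_k=0$. For $i>0$ it follows from the value of $x_k$ after part 4) of the previous round. Properties I) and II) are now immediate from the instructions. ∎

Let $\Phi$ consist of $x_1,\dots,x_r$ and the forms
$$\varphi_{a,u}=(2u+1)x_{2a-1}-x_{2a}\qquad\big(1\le a\le (r-1)/2,\ \ u=-1,0,\dots,M-1\big),$$
$$\psi_k=x_k-\alpha_k\ell_k(x)\qquad(2\le k\le r).$$
Then $|\Phi|\le2r+r(M+1)/2\le2rM$.

**Lemma 7.** Every transition of $P_r$ is guided.

*Proof.* Fix $k$. The vertices $Y_k^1,\dots,Y_k^4$ are visited only in parts 1) to 6) of the copies of $P_k$ within $P_r$. By I) and II), all these copies agree in $x_1,\dots,x_k$ and $y$. Hence, over the whole of $P_r$:

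- at $O$, the coordinate $x_1$ is constant;
- at each of $Y_k^1$ and $Y_k^4$, the vector $x_{<k}$ is constant;
- at each of $Y_k^2$ and $Y_k^3$, the vector $x_{<k}$ ranges over a fixed translate of $\{v_k^0,\dots,v_k^{K_k-1}\}$.

It follows that the form $x_1$ guides 1) and 6).

On the integers, the function $t\mapsto(2u+1)t-t^2$ is greatest at $t=u$ and $t=u+1$. Let $i$ have the digits $u_1,\dots,u_g$. Take the forms $\varphi_{a,u_a-1}$ and $\varphi_{a,u_a}$ for $a\le g$, and also $x_{k-1}$ if $k$ is even. These are $k-1$ independent forms in $x_{<k}$, and each attains its maximum over $\{v_k^0,\dots,v_k^{K_k-1}\}$ at $v_k^i$. They are therefore extreme at both ends of 2), 3), 4) and 5) in round $i$. This settles 2) and 5).

For 3) and 4) we also use $\psi_k$. At every point of the path with $y=Y_k^2$,
$$\psi_k\le\alpha_k\big(1-\beta_k\ell_k(\mathbf 1)\big),$$
with equality at the end of each wait. At every point with $y=Y_k^3$,
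$$\psi_k=\alpha_k\big(1+\beta_k\ell_k(\mathbf 1)\big)+2k\beta_k .$$
Neither right side depends on $i$. So $\psi_k$ is extreme at the end of 3) and at both ends of 4). It increases strictly during 3). It involves only $x_1,\dots,x_k$, and it is independent of the preceding $k-1$ forms because it contains $x_k$. Thus 3) and 4) are guided. ∎

**Theorem 3.** Let $s$ be an integer with $1\le s\le n-4$, and let $m\ge40n^2/s$. There is a problem in $n$ variables, with at most $m$ constraints and a bounded polyhedron, which has a run of at least
$$\Big\lfloor \frac{sm}{20n^2}\Big\rfloor^{\lfloor (n-s-3)^2/4\rfloor}$$
steps.

*Proof.* Take
$$r=n-s-2,\qquad T=\lceil4n/s\rceil,\qquad M=\lfloor sm/(20n^2)\rfloor .$$
Then $r\ge2$, $M\ge2$, $3\le T\le5n/s$ and $sT\ge4(r-1)$. By Lemmas 4 to 7, the path $P_r$ is a run on a bounded polyhedron in $r+s+2=n$ variables. The number of constraints is at most
$$4TrM+s+T+2\le4TMn\le 20n^2M/s\le m .$$
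If $P_k$ has $n_k$ transitions, then $n_1=0$ and $n_k=K_k(n_{k-1}+6)$. By (1),
$$n_r\ge K_2K_3\cdots K_r=M^{\lfloor(r-1)^2/4\rfloor}. \qquad ∎$$

## §8. An example.

For $n=3$ the exponent in Theorem 2 is attained. The run below crosses one bundle of facets again and again. A similar device gives long rivers on non-convex terrains [4].

Let $M\ge3$ and $B=(M+2)(M^2+2)+1$. Let:

$\phi$ be the convex function with $M$ linear pieces which interpolates $y(y-M)$ at $y=0,1,\dots,M$;

$\rho$ be the concave increasing function with $M$ linear pieces which interpolates the values $2-1/(j+1)$ at the points $jB$, for $j=0,1,\dots,M$.

In both cases the outer pieces are extended indefinitely. With real variables $x,y,z$, write $\sigma=x+2y$. We maximize $L=x+y$ subject to
$$\phi(y)\le z\le\rho(\sigma).$$
These are $2M$ linear constraints, forming a floor and a roof.

Let $Q_j$ be the point with $\sigma=jB$, $z=\rho(jB)=\phi(y)$ and $y<0$. For $0\le j\le M-1$ it has $1\le z<2$ and $-1<y<0$. We show that $M+2$ steps lead from $Q_j$ to $Q_{j+1}$ when $j\le M-2$.

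A floor facet of slope $\kappa$, where $|\kappa|\le M-1$, has the gradient direction
$$\Big(1,\ \frac1{1+\kappa^2},\ \frac{\kappa}{1+\kappa^2}\Big).$$
In this direction both $y$ and $\sigma$ increase, and $d\sigma/dy\le M^2+2$. Starting at $Q_j$, follow the floor facets in turn. After the start, and as long as $y\le M$, we have $z\le\rho(jB)<\rho(\sigma)$. So the first $M-1$ steps end at $y=1,\dots,M-1$.

If the next step reached $y=M+1$, we would have $z=M-1\ge2$ and $\sigma<(j+1)B$, which is not feasible. That step therefore ends on the roof, with $jB<\sigma<(j+1)B$.

Now follow the edge in which the last floor facet meets this roof facet. On it $0<dy/d\sigma<1$, so $L=\sigma-y$ increases with $\sigma$. The step ends at $\sigma=(j+1)B$, where two roof facets meet. Their common edge has the direction $(2,-1,0)$, in which $L$ increases. One step along it leads to $Q_{j+1}$.

Together with Theorem 2, this proves 3.3):

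**Theorem 4.** For $M\ge3$ we have $N(2M,3)\ge(M-1)(M+2)$. Hence $N(m,3)=\Theta(m^2)$.

## §9. Motion in the worst possible directions.

We can now compare the upper and lower bounds.

**Theorem 5.**

a) For each fixed $n\ge5$ there are positive constants $c_n$ and $C_n$ such that, for $m\ge40n^2$,
$$c_n\,m^{\lfloor(n-4)^2/4\rfloor}\le N(m,n)\le C_n\,m^{\lfloor n^2/4\rfloor}.$$

b) If $n\to\infty$ and $m/n\to\infty$, then
$$\log N(m,n)=\big(\tfrac14+o(1)\big)\,n^2\log(m/n).$$

c) Let $\nu=\min(m,n)\ge1200$. Then, with absolute constants,
$$\log N(m,n)=\Theta\big(\nu^2\log(2m/\nu)\big).$$
In particular, $\max_nN(m,n)=2^{\Theta(m^2)}$ as $m\to\infty$.

*Proof.* All the upper bounds follow from 3.1). For the lower bound in a), take $s=1$ in Theorem 3.

For b), fix $0<\varepsilon<1$ and take $s=\lceil\varepsilon n\rceil$. The hypotheses of Theorem 3 eventually hold, and it gives
$$\log N(m,n)\ge\big(\tfrac14(1-\varepsilon)^2-o(1)\big)\,n^2\log(m/n).$$
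Since $\varepsilon$ is arbitrary, b) follows.

For c), suppose first that $n\ge10$ and $m\ge120n$, and take $s=\lfloor n/2\rfloor$. Then $s\ge n/3$ and $n-s-3\ge n/5\ge2$. Theorem 3 gives
$$N(m,n)\ge\lfloor m/(60n)\rfloor^{\,n^2/125}. \tag{4}$$
This proves c) when $m\ge120n$. If $m<120n$, then $1\le m/\nu<120$. Apply (4) with $n'=\lfloor\nu/120\rfloor\ge10$ in place of $n$. We obtain $N(m,n)\ge N(m,n')\ge2^{n'^2/125}$, which is again of the required order. ∎

Thus the algorithm takes polynomially many steps in every fixed dimension, however the faces are chosen. The choice nevertheless matters greatly. Motion in the steepest direction takes at most $2^m$ steps, and $O(m^{\lfloor n/2\rfloor})$ steps for fixed $n$, since it crosses each face at most once [13, Corollary 4]. With the worst choice, both exponents become quadratic.

Our lower bounds concern this worst choice, and the polyhedra of Section 7 may be degenerate. For a fixed $n\ge4$, the exact exponent of $m$ remains open.
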